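# Rigid *vs* universal invasions of stable equilibria in random Lotka–Volterra ecosystems

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what can happen when several species invade an internally stable equilibrium of the generalized Lotka–Volterra model with Gaussian couplings. Assume reciprocity $0\le\gamma<1$, a positive mean coupling, and variability above a value $\sigma_*$. We prove that, with high probability in a large pool, any prescribed effective interactions and growth rates for a fixed number of invaders are realized, to polynomial accuracy, by some stable equilibrium. With all other species absent, the invaders can thus be made to follow any given finite Lotka–Volterra system, at small abundances and on a slow time scale. The value $\sigma_*$ lies strictly below the transition to the Multiple Equilibria phase. The equilibria involved are specially selected and lie just under May's bound on diversity. We prove that this proximity is necessary: at any fixed distance below the bound, the effective interactions at every equilibrium are close to a multiple of the identity plus a matrix whose rank does not grow with the number of invaders.

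## 1 Introduction

A large random ecosystem has far more equilibria than its dynamics displays. For the generalized Lotka–Volterra model with variability $\sigma$ and reciprocity $\gamma$, statistical physics identifies a Unique Fixed Point (UFP) phase below $\sigma_c=\sqrt2/(1+\gamma)$ and a Multiple Equilibria (ME) phase above it [2–4]. Uninvadable equilibria were counted for $\gamma=0$ in [5]. Louis-Sarrola and Ros [1] extended the count to all $\gamma\in[0,1]$ and to invadable equilibria. They find exponentially many internally stable equilibria in both phases. They also divide the ME phase into a fragile part, where all of these can be invaded, and a robust part. Stable but invadable equilibria are believed to organize the chaotic dynamics [6].

This classification records whether an invasion can start, and leaves open how it proceeds. Invaders act on each other both directly and through the residents. For a community chosen independently of the invaders, the residents only renormalize their self-regulation, and cross-interactions vanish in a large pool [4] (see [7] for a mutant and its parent). But there are exponentially many communities, each coupled differently to the invaders. Which effective interactions occur among them?

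We show that the answer changes at May's bound [8]. For $0\le\gamma<1$ and positive mean coupling, every finite interaction matrix occurs just below the bound. This holds throughout the ME phase and in an adjacent part of the UFP phase. Away from the bound, only low-rank departures from the cavity answer are possible.

Smale [9] and Kozlov and Vakulenko [10] obtain arbitrary population dynamics by designing the couplings, and [11] gives conditions on the couplings that exclude invasion cycles. Here the couplings are a typical random sample, and only the residents are chosen. The closest analogues are the strong lottery ticket theorems [12], in which a random feed-forward network is pruned to approximate a given function. Those rest on sums of independent weights, whereas deleting a species moves all abundances and can destroy the equilibrium. The rigorous description of the equilibrium in [13] requires $\sigma<1/\sqrt{2(1+\gamma)}$, too far from May's bound for our purpose. We use no replica or cavity prediction in the proofs.

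## 2 Invasions of stable equilibria

**Fixed points and stability.** The model is
$$\dot N_i=N_i\,(\mathbf 1-MN)_i,\qquad M=\mathrm{Id}+\frac{\mu}{S}\mathbf 1\mathbf 1^T+\frac{\sigma}{\sqrt S}A,\qquad \mathbb E\,a_{ij}a_{kl}=\delta_{ik}\delta_{jl}+\gamma\,\delta_{il}\delta_{jk},$$
where $A$ is a centered Gaussian $S\times S$ matrix. The parameters $\sigma,\gamma,\mu$ are fixed, and "w.h.p." means with probability tending to one as $S\to\infty$. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm.

For a set $I$ of species, put $G=M_{II}^{-1}$ and $N^I=G\mathbf 1$. The set supports an equilibrium if all entries of $N^I$ are positive, and its diversity is $|I|/S$. We call the equilibrium *stable* if both $M_{II}$ and $\mathrm{diag}(N^I)M_{II}$ have their spectrum in the open right half-plane. The first condition is the internal stability of [1]. The second is linear stability of the residents' dynamics. A stable equilibrium may be invadable. May's bound is
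$$\phi_{\rm May}=\frac1{\sigma^2(1+\gamma)^2},$$
which equals $1/2$ at $\sigma_c$. We use "UFP" and "ME" only as names for $\sigma<\sigma_c$ and $\sigma>\sigma_c$.

**Effective interactions.** Let $T$ be a set of $n$ species outside $I$. If the residents re-equilibrate in their presence, the growth rates of these invaders are $f^I-K^IN_T$, where
$$f^I=\mathbf 1-M_{TI}N^I,\qquad K^I=M_{TT}-M_{TI}\,G\,M_{IT}.$$
Fragility is defined by the signs of $f^I$. The course of the invasion is governed by $K^I$.

## 3 The computation

**Outline of the computation.** Fix $T$ and let $V$ be its complement. We first find many stable equilibria near May's bound, using only $A_{VV}$. When $\gamma<1$, the rows $A_{TV}$ contain a Gaussian component independent of all other couplings, and $(f^I,K^I)$ is an affine function of it. Near May's bound, $G$ amplifies this component strongly. A prescribed value of $K^I$ is then a large deviation with a small rate, which the number of available equilibria can pay for.

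**The supply of equilibria.**

**Proposition 1.** *Let $0\le\gamma<1$ and $\mu>0$. There is $\sigma_*=\sigma_*(\gamma,\mu)<\sigma_c$ such that each $\sigma>\sigma_*$ admits $c_1>0$ with the following property. For every small $\epsilon>0$ there are $\epsilon',C,L_0>0$ such that, w.h.p., at least $e^{c_1S}$ sets $I\subset V$ satisfy*
$$\phi_{\rm May}-\epsilon\le \frac{|I|}S\le\phi_{\rm May}-\epsilon',\qquad \min_i N^I_i\ge S^{-L_0},\qquad \frac1C\le \frac{|N^I|^2}S\le C,$$
$$\sup_{\mathrm{Re}\,z\ge0}\|(zD^{-1}+M_{II})^{-1}\|\le C\quad\text{for } D=\mathrm{Id}\text{ and }D=\mathrm{diag}(N^I).\tag{1}$$

We call such sets *good*. By (1), they support stable equilibria. To find them, we take a sub-pool, remove the species with an unusually favourable row sum, and apply Nash's theorem to the rest. The removal is what allows $\sigma_*<\sigma_c$. A Kac–Rice bound shows that the expected number of relevant solutions is polynomial, so exponentially unlikely defects can be discarded. This use of a vanishing complexity is borrowed from work on TAP equations [14].

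**Hitting a target.**

**Proposition 2.** *For integers $n,d$ and numbers $\rho\in(0,1)$, $c>0$, there is $\kappa>0$ with the following property. Let $(U_I)$ be at least $e^{cS}$ matrices of size $S\times d$ with orthonormal columns, such that $\|U_I^TU_J\|\le\rho$ for $I\ne J$. Let $\Theta_I\in\mathbb R^{n\times d}$ satisfy $|\Theta_I|\le\kappa\sqrt S$, and let $Z$ be an $n\times S$ standard Gaussian matrix. Then for each $L$, w.h.p. and uniformly in these data, some $I$ has $|ZU_I-\Theta_I|\le S^{-L}$.*

## 4 Results

**Universality at May's bound.**

**Theorem 1.** *Let $0\le\gamma<1$, $\mu>0$ and $\sigma>\sigma_*(\gamma,\mu)$. Fix a set $T$ of $n$ species, a matrix $K\in\mathbb R^{n\times n}$, a bounded deterministic sequence $f=f(S)\in\mathbb R^n$, and $\epsilon,L>0$. W.h.p. there is a stable equilibrium whose support $I$ avoids $T$, whose diversity lies in $[\phi_{\rm May}-\epsilon,\phi_{\rm May})$, and for which*
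$$|f^I-f|+|K^I-K|\le S^{-L}.$$

**Corollary.** *Under the same assumptions on $\gamma,\mu,\sigma$, fix $T$, $K$, a vector $r\in\mathbb R^n$ and $v_0,\delta>0$. There is $L$ such that the following holds w.h.p., with $\tau=S^{-L}$. For some stable equilibrium $I$, the face on which only $I\cup T$ is present contains a locally invariant, locally attracting $C^1$ manifold, parametrized by $v=N_T/\tau\in\{v\ge0,\ |v|\le v_0\}$. On it,*
$$\frac{dv_a}{d(\tau t)}=v_a\big(r_a-(Kv)_a+\mathrm{err}_a(v)\big),\qquad \|\mathrm{err}\|_{C^1}\le\delta .$$

Any feature of a finite Lotka–Volterra system that survives such perturbations therefore occurs in some sub-pool. For example:

- Taking $r=\mathbf 1$, $K_{aa}=1$ and $K_{ab}=2$ gives a sub-pool with $n$ alternative stable states.
- The May–Leonard system [15] gives a heteroclinic cycle through three equilibria, each linearly stable in its own face.
- The hyperbolic attracting limit cycles of three-species systems [16] persist.

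These conclusions hold in the fragile and robust phases, and for $\sigma_*<\sigma\le\sigma_c$. They hold however close $\gamma<1$ is to one. At $\gamma=1$ the flow has a Lyapunov function, and there are no cycles.

Isolated eigenvalues, which [1] sets aside, occur as well. Take $n=1$, $K=-1$ and $f=-S^{-L}$, with $L$ large and accuracy $S^{-2L}$. Then $I\cup T$ supports an equilibrium of diversity below $\phi_{\rm May}$. It is unstable, because $\det M_{I\cup T,I\cup T}=K^I\det M_{II}<0$.

**Rigidity below May's bound.**

**Theorem 2.** *Let $0\le\gamma\le1$, $\mu\ge0$ and $\sigma,\epsilon,\delta>0$. There is an integer $j_0$ such that, for every fixed $n$, the following holds w.h.p. For all disjoint $I,T$ with $|I|\le(\phi_{\rm May}-\epsilon)S$ and $|T|=n$, there are a number $b$ and a matrix $B$ of rank at most $j_0$ with*
$$\|K^I-b\,\mathrm{Id}-B\|\le\delta .$$

Take $\delta=1/3$, and let $K$ be block diagonal with $j_0+1$ predator–prey blocks $\left(\begin{smallmatrix}1&1\\-1&1\end{smallmatrix}\right)$. Comparing antisymmetric parts gives $\|K^I-K\|\ge2/3$ for all these $I$. So the diversity in Theorem 1 cannot be kept a fixed distance below $\phi_{\rm May}$ for all targets. When $\sigma<\sigma_c/\sqrt2$ we have $\phi_{\rm May}>1$, and Theorem 2 applies to every equilibrium.

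## 5 Discussion

May's bound usually marks the loss of linear stability. Under the assumptions of Theorem 1, it is also where a community becomes able to mediate arbitrary interactions. In the upper part of the UFP phase, the invadable equilibria counted in [1] already carry cycles and multistability, which are uncovered by deleting species.

These are existence results. The residents are selected for the target, and we do not claim that a generic trajectory visits them. We have shown that universality sets in within $[\sigma_c/\sqrt2,\sigma_c)$, but have not located the onset. A natural guess is the point where the maximal diversity $\phi^{(t)}_{\max}$ of [1] reaches $\phi_{\rm May}$. It also remains open whether all symmetric targets are realized at $\gamma=1$.

# Appendix

Section A collects three random matrix estimates. Sections B and C prove Propositions 1 and 2, and Section D proves the results of Section 4. Constants $c,C$ do not depend on $S$, and $\Phi$ is the standard normal distribution function. With probability $1-e^{-cS}$ we have $\|A\|\le3\sqrt S$, and hence $\|M\|\le C_0:=1+\mu+3\sigma$.

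## A Random matrix estimates

**Lemma A.1.** *Let $0\le\gamma\le1$ and $k\le(\phi_{\rm May}-\epsilon)S$. Let $X$ be a real Gaussian $k\times k$ matrix, let $\hat X=X-\mathbb EX$, and assume:*

1. *The covariance of $\hat X$ is dominated by that of $\sigma S^{-1/2}A_{II}$, where $|I|=k$.*
2. *For some matrix $\Pi$ and all complex $g$, $\mathbb E[\hat Xg\hat X]=\gamma\sigma^2S^{-1}(\mathrm{tr}\,g)\,\Pi+O(\|g\|/S)$.*
3. *The matrices $\mathbb EX-\mathrm{Id}$ and $\Pi-\mathrm{Id}$ have bounded rank and norm. The Hermitian part of $\mathbb EX-\omega\Pi$ is at least $c_0>0$ for all $|\omega|\le1/2$.*

*Then for each diagonal $D$ with entries in $[S^{-L},S]$, with probability $1-e^{-cS}$, $\sup_{\mathrm{Re}\,z\ge0}\|(zD^{-1}+X)^{-1}\|\le C$.*

For $\mu\ge0$ this applies to $M_{II}$, with $\Pi=\mathrm{Id}$.

*Proof.* Put $s=\sigma\sqrt{k/S}$, so that $\gamma s\le1/2$ and $s/(1-\gamma s)\le1-c$. Fix $z$ and let $\Lambda=zD^{-1}$. The map $\omega\mapsto\gamma\sigma^2S^{-1}\mathrm{tr}(\Lambda+1-\omega)^{-1}$ preserves the disc $|\omega|\le\gamma s$, so it has a fixed point $\omega$ there.

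Let $g=(\Lambda+\mathbb EX-\omega\Pi)^{-1}$. By assumption 3, $g$ is bounded and differs from $(\Lambda+1-\omega)^{-1}$ by a matrix of bounded rank. Hence
$$\mathbb E[\hat Xg\hat X]=\omega\Pi+O(1/S),\qquad \sigma^2|g|^2/S\le s^2/(1-\gamma s)^2+O(1/S).$$

Write $\hat X=\sum_j\xi_jB_j$ with independent standard normal $\xi_j$. Let $\ell_j$ be the creation operators on Fock space, so $\ell_i^*\ell_j=\delta_{ij}$. Put $\mathsf L=\sum B_j\otimes\ell_j$ and $\mathsf L'=\sum B_j\otimes\ell_j^*$. The free model of $\Lambda+X$ is $X_{\rm free}=\Lambda+\mathbb EX+\mathsf L+\mathsf L'$, and it factorizes as in [18]:
$$(1+\mathsf L'g)\,g^{-1}(1+g\mathsf L)=g^{-1}+\mathsf L+\mathsf L'+\mathbb E[\hat Xg\hat X]=X_{\rm free}+O(1/S).$$
By assumption 1, $\|g\mathsf L\|^2=\|\mathbb E\hat X^Tg^*g\hat X\|\le\sigma^2|g|^2/S+O(1/S)\le1-c$, and likewise for $\mathsf L'g$. So $X_{\rm free}$ has a bounded inverse.

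Now apply [17, Theorem 2.1 and Remark 2.6] to the Hermitization. Since the covariance of the entries has norm $O(1/S)$, it states that, with probability $1-e^{-t^2}$, the spectrum lies within $O(S^{-1/4}\log^{3/4}S+tS^{-1/2})$ of the free spectrum. Take $t=c\sqrt S$ and a union bound over a polynomial net of $|z|\le S^2$. For larger $|z|$, the term $\Lambda$ dominates. ∎

**Lemma A.2.** *Let $\gamma<1$ and $\chi>0$. For all small $\epsilon$ and all $\epsilon'\in(0,\epsilon)$, w.h.p. every $I$ with $|I|/S\in[\phi_{\rm May}-\epsilon,\phi_{\rm May}-\epsilon']$ has $\chi_I:=\sigma^2|G|^2/S\ge\chi$.*

*Proof.* First fix $I$ and take $\mu=0$. By the elliptic law [19], the eigenvalues of $M_{II}$ become uniform on the ellipse with centre $1$ and semi-axes $s(1\pm\gamma)$, where $s=\sigma\sqrt{|I|/S}$. The integral of $|z|^{-2}$ over this ellipse diverges as $s(1+\gamma)\uparrow1$. Schur's inequality bounds $|G|^2$ below by the sum of the inverse squared moduli of the eigenvalues. By Lemma A.1, w.h.p. all singular values $s_j$ of $M_{II}$ are at least $1/C$. So for small $\epsilon$, the quantity $\sigma^2S^{-1}\sum_j\min(s_j^{-2},C^2)$ has median at least $2\chi$.

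This quantity is an $O(1/S)$-Lipschitz function of $A$, so it falls below $3\chi/2$ with probability at most $e^{-cS^2}$. Take a union bound over $I$. Restoring $\mu$ changes it by $O(1/S)$, by interlacing. ∎

The next estimate is a form of no-gaps delocalization [20]. Let $\mathcal L_I$ be the span of $\mathbf 1$ and the columns of $M_{IT}$.

**Lemma A.3.** *Let $\gamma<1$. For each $\eta>0$ there is $\delta(\eta)>0$ such that, w.h.p., for all $J\subset I\subset V$ with $|J|\ge\eta S$ and all $v$ supported on $I\setminus J$,*
$$\mathrm{dist}(M_{II}v,\mathcal L_I)\ge\delta(\eta)|v|.$$

*Proof.* The matrix $A_{VV}$ is the sum of a symmetric matrix and an independent matrix with i.i.d. $\mathcal N(0,1-\gamma)$ entries. Condition on the former and on $A_{VT}$. For a fixed unit $v$, the distance is at most $(1+C_0)\delta$ with probability at most $(C\delta)^{|I|-n-1}$, where $C$ depends on $\eta$ but not on $\delta$. A $\delta$-net of the unit vectors on $I\setminus J$ has at most $(3/\delta)^{|I|-|J|}$ points. Summing over the net and over the at most $3^S$ pairs $(I,J)$ gives $C^S\delta^{\eta S-n-1}$, which tends to zero for small $\delta$. ∎

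In particular, at most $\lceil\eta S\rceil$ singular values of $M_{II}$ lie below $\delta(\eta)$. By Cauchy–Schwarz,
$$\sigma^2|\mathrm{tr}\,G|/S\le\sigma^2/\delta(\eta)+2\sigma\sqrt{\eta\chi_I}.\tag{2}$$

## B The Kac–Rice calculation

### B.1 Comparison with independent fields

Fix a pool $\mathcal P\subset V$ of $P$ species such that $\varphi_M:=\phi_{\rm May}S/P\in[1/2,1]$. For $0\le\lambda\le(1-\gamma)/2$, write $A=A'+\sqrt\lambda A''$, where $A''$ has i.i.d. standard normal entries and is independent of $A'$. Put
$$y_i=P^{-1/2}\sum_{j\in\mathcal P}a''_{ij},\qquad \mathcal Q=\{i\in\mathcal P:y_i>-y_0\}.$$
The $y_i$ are independent standard normals. Given $y$, the entries of $A_{\mathcal{PP}}$ have means $\sqrt{\lambda/P}\,y_i$ and covariance $\delta_{ik}(\delta_{jl}-\lambda/P)+\gamma\delta_{il}\delta_{jk}$.

A *Nash point* of $\mathcal Q$ is a triple $(I,u,x)$, where $u\ge0$ is a unit vector with support $I\subset\mathcal Q$, $x\in\mathbb R$, and
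$$\Big(\frac{\sqrt S}{\sigma}u+Au\Big)_i+x\ \begin{cases}=0,&i\in I,\\ \ge0,&i\in\mathcal Q\setminus I.\end{cases}\tag{3}$$
One always exists, by Nash's theorem for symmetric games. With probability $1-e^{-cP}$ we have $|y|\le2\sqrt P$, and every Nash point has $|x|\le5\sqrt P$. We impose both bounds from now on.

To $(I,u,x,y)$ attach the quantities
$$k=|I|,\qquad \varphi=k/P,\qquad e=\mathbf 1/\sqrt k,\qquad a=e\cdot u,\qquad t=(1+\gamma)\sqrt{\varphi_M/\varphi},$$
$$\beta=a\sqrt{\lambda\varphi},\qquad\alpha^2=1-\beta^2,\qquad b=(x\mathbf 1+\beta y_I)/\sqrt k,\qquad Y=b\cdot u.$$
Let $R>0$ solve $R(R+Y)=\alpha^2$, and define
$$\Psi=\frac{\alpha^2}{2R^2}-\log R-\frac{(t+\alpha^2/R-R)^2}{2(\alpha^2+\gamma)}+\frac12\min_{0<\theta\le1}\Big(\frac{t^2\theta}{1+\gamma\theta}-\log\theta-1\Big).$$

The *reference model* with parameters $x$ and $\beta'\in[0,3/4]$ consists of the independent variables
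$$h_i=-x-\beta'y_i-\sqrt{1-\beta'^2}\,\zeta_i,$$
where the $\zeta_i$ are new standard normals. In it, put $I=\{i\in\mathcal Q:h_i>0\}$ and $u=h_I/|h_I|$. Let $\mathcal C$ be the event that $|\beta-\beta'|\le P^{-10}$ and $\big||h_I|/\sqrt k-R\big|\le P^{-10}$.

**Lemma B.1.** *For any set $\mathcal E$ of values of $(I,u,x,y)$,*
$$\mathbb E\,\#\{\text{Nash points in }\mathcal E\}\le P^C\sup_{x,\beta'}\mathbb E_{\rm ref}\big[e^{k\Psi}\,1_{\mathcal E}1_{\mathcal C}\big].$$
*Suppose we also require an event for $A_{II}$ whose probability, given $y$ and the equalities in (3), is at most $p$ throughout $\mathcal E$. Then the bound is multiplied by $\sqrt p$.*

*Proof.* Condition on $y$ and fix $I$. With $W=A_{II}/\sqrt k$, the equalities say that $(t+W)u+xe=0$. This vector is Gaussian, with mean $tu+b$ and covariance $(\alpha^2+\gamma uu^T)/k$. Its density at zero is at most
$$\Big(\frac k{2\pi\alpha^2}\Big)^{k/2}\exp\Big[-\frac k2\Big(\frac{|b|^2-Y^2}{\alpha^2}+\frac{(t+Y)^2}{\alpha^2+\gamma}\Big)\Big].\tag{4}$$
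The inequalities in (3) involve rows independent of $A_{II}$. Their probability is $\prod_{i\in\mathcal Q\setminus I}\Phi((x+\beta y_i)/\alpha)$. This is the reference probability that $h_i\le0$ on $\mathcal Q\setminus I$ when $\beta'=\beta$.

The Jacobian in the Kac–Rice formula [21] is $\mathcal J=|\det[e,(t+W)|_{u^\perp}]|$. Use an orthonormal basis that starts with $u$ and whose first two vectors span a plane containing $e$. Deleting the first two rows and columns leaves a block that has the unconditioned law and is independent of the deleted border.

For a fixed block, the determinant is a polynomial of degree at most four in the $O(k)$ border entries. Expand it in Hermite polynomials for the unconditioned law of the border of $t+W$, which is nondegenerate since $\gamma<1$. By Cauchy–Schwarz, its square at a point $\xi$ is at most $P^C(1+|\xi|)^8$ times its mean square. Therefore the conditional expectation of $\mathcal J^2$ is at most $P^C\,\mathbb E\det(t+W)^2$, the last expectation being unconditioned.

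By [22, Eq. (22)],
$$\mathbb E\det(z+A_{II})^2=k!\sum_{0\le j\le l\le k}\gamma^{l-j}\frac{p_j(z)^2}{j!},\qquad p_j(z)=\gamma^{j/2}\mathrm{He}_j(z/\sqrt\gamma).$$
Mehler's formula gives $\sum_j\theta^jp_j(z)^2/j!=(1-\gamma^2\theta^2)^{-1/2}e^{z^2\theta/(1+\gamma\theta)}$. So for $0<\theta\le1$,
$$\mathbb E\det(t+W)^2\le P^C\exp\Big[k\Big(\frac{t^2\theta}{1+\gamma\theta}-\log\theta-1\Big)\Big].$$

When $\beta'=\beta$, the reference density of $h_I/\sqrt k$ in polar coordinates $(r,u)$ is
$$\Big(\frac k{2\pi\alpha^2}\Big)^{k/2}r^{k-1}\exp\Big[-\frac k{2\alpha^2}\big(|b|^2-Y^2+(r+Y)^2\big)\Big].$$
Thus (4) times $(\mathbb E\mathcal J^2)^{1/2}$ is at most $P^Ce^{k\Psi}$ times this density at $r=R$.

Since $c/\sqrt P\le R\le C\sqrt P$, the logarithms of the reference density and of the outside probability have derivatives $O(P^2)$ in $(r,\beta')$. We may therefore average $(r,\beta')$ over a $P^{-10}$-neighbourhood of $(R,\beta)$ at polynomial cost. Integrate over $u,x,y$ and sum over $I$. The last assertion is Cauchy–Schwarz. ∎

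We need two bounds on $\Psi$. For $R\ge1$, choosing $\theta=R^{-2}$ and completing the square in $t$ gives
$$\Psi\le-\frac{(R^2-\alpha^2)\,(t-R-\gamma/R)^2}{2(\alpha^2+\gamma)(R^2+\gamma)}.\tag{5}$$
For $\gamma\le R\le1$, choose $\theta=1$. The resulting function of $R$ is nonpositive at $R=1$, and its derivative is $(1+\alpha^2/R^2)(t-R-\gamma/R)/(\alpha^2+\gamma)$. Since $r+\gamma/r\le1+\gamma$ for $r\in[\gamma,1]$,
$$\Psi\le(1+\gamma-t)\int_R^1\frac{1+\alpha^2/r^2}{\alpha^2+\gamma}\,dr.\tag{6}$$

### B.2 Localization without removal

Let $\mathcal W_\eta$ be the window in which $|x|$, $|\varphi-\frac12|$ and $|a-\sqrt{2/\pi}|$ are at most $\eta$.

**Lemma B.2.** *For each $\eta>0$ there are $c>0$ and $\eta'\in(0,\eta)$ such that, if $\varphi_M\in[\frac12,\frac12+\eta']$, then with probability $1-e^{-cP}$ all Nash points of $\mathcal P$ lie in $\mathcal W_\eta$.*

*Proof.* Apply Lemma B.1 with $\lambda=0$ and $y_0=\infty$. Then $\alpha=1$, $Y=xa$, and the $h_i$ are $\mathcal N(-x,1)$. A given $\varphi$ has probability at most $e^{-P\,\mathrm{KL}}$, where $\mathrm{KL}$ is the Bernoulli relative entropy of $\varphi$ with respect to $q=\Phi(-x)$.

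*Case $x>0$.* The number $R$ minimizes $(r+Y)^2/2-\log r$, so we may replace it by $1$ in these two terms of $\Psi$. Put $\varsigma=\sqrt{\varphi_M/\varphi}$ and $\theta=\min(1,\varsigma^{-2})$. Using $t^2\big(\frac\theta{1+\gamma\theta}-\frac1{1+\gamma}\big)\le\varsigma^2(\theta-1)$ and $1-\varsigma\le\frac12\log2\varphi$, we get
$$\Psi\le Y(1-\varsigma)+\frac{\gamma Y^2}{2(1+\gamma)}-\frac{(\varsigma-1)_+^2}2\le\frac Y2\Big(\log2\varphi+\frac Y2\Big)-\frac{(\varsigma-1)_+^2}2.\tag{7}$$

Let $\ell=\log(\varphi/q)$ and $\psi=-\log2q$, so that $\log2\varphi=\ell-\psi$. We have $\mathrm{KL}\ge\varphi(\ell-1+e^{-\ell})$. Convexity of the Gaussian hazard rate [23] gives $\psi\ge0.79x+0.31x^2$. We claim that
$$\frac x2\Big(\ell-\psi+\frac x2\Big)\le0.9\,(\ell-1+e^{-\ell}).\tag{8}$$

- For $x\le1.8$, put $\omega=x/1.8$. Minimizing over $\ell$ shows that $\ell-1+e^{-\ell}\ge\omega\ell-(\omega^2+\omega^3)/2$. Since $(\omega+\omega^2)/2\le\psi-x/2$, (8) follows.
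- For $x\ge1.8$, the left side of (8) minus $0.9(\ell-1)$ is nondecreasing in $\ell$, and $\ell\le\psi+\log2$. At that endpoint it is at most $0.277-0.364x<0$.

The first term on the right of (7) is convex in $Y\in[0,x]$ and vanishes at $Y=0$. Hence
$$\varphi\Psi-\mathrm{KL}\le-0.1\,\mathrm{KL}-\tfrac12(\sqrt{\varphi_M}-\sqrt\varphi)_+^2 .$$
Because $q<\frac12\le\varphi_M$, this is bounded away from zero outside any neighbourhood of $(x,\varphi)=(0,\frac12)$. Inside a small neighbourhood, $\Psi\le Cx$, while $|a-\sqrt{2/\pi}|>\eta$ has probability $e^{-c(\eta)P}$. So the contribution from outside $\mathcal W_\eta$ is exponentially small.

*Case $x\le0$.* Now $R\ge1$ and $\Psi\le0$ by (5), so exponentially unlikely reference events can be discarded. We may assume that $\varphi$ is as close as we like to $q\ge\frac12$, and that $a$ is as close as we like to
$$a(x)=\mathbb E[h\mid h>0]\,/\,\mathbb E[h^2\mid h>0]^{1/2}.$$
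Here $a(x)\ge0.6$ and $a(0)=\sqrt{2/\pi}$. The concentration is uniform in $x$, since the conditioned law is strongly log-concave.

If $x$ is bounded away from zero, then $R+\gamma/R\ge1+\gamma+c$. For small $\eta'$ we also have $t\le1+\gamma+c/2$. Then (5) gives $\Psi\le-c'$. The remaining points lie in $\mathcal W_\eta$. ∎

### B.3 The pool after removal

Fix $\nu_0>0$ and assume $\mu\phi_{\rm May}\ge\nu_0$. We take $\eta$ and $\lambda>0$ small, and then $y_0$ large, depending only on $\gamma$ and $\nu_0$. The symbol $\iota$ denotes errors that these choices make as small as we wish. Rounding errors $O(P^{-9})$ coming from $\mathcal C$ are omitted.

Suppose $\varphi_M\in[\frac12,\frac12+\frac{\eta'}2]$. W.h.p. at most $2\Phi(-y_0)P$ species are removed. For large $y_0$, Lemma B.2 survives a union bound over all removals of this size. So w.h.p. every Nash point of $\mathcal Q$ lies in $\mathcal W_{2\eta}$, and we count only such points. They have $|R-1|\le\iota$.

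**The critical diversity.** In the reference model, let
$$m=(m_0,m_1,m_2)=\frac1P\sum_{i\in\mathcal Q}\big(1_{h_i>0},\,h_i^+,\,(h_i^+)^2\big),$$
and let $\bar m(x,\beta')$ be its mean. On $\mathcal C$,
$$m_0=\varphi,\qquad m_1=a\varphi R,\qquad m_2=\varphi R^2,\qquad\beta'=\sqrt\lambda\,m_1/\sqrt{m_2}.$$

At $y_0=\infty$ the mean is a function $w(x)$ of $x$ alone, with
$$w(0)=\Big(\tfrac12,\tfrac1{\sqrt{2\pi}},\tfrac12\Big),\qquad w'(0)=-\Big(\tfrac1{\sqrt{2\pi}},\tfrac12,\tfrac2{\sqrt{2\pi}}\Big).$$
In general, $\bar m-w=O(y_0^C\Phi(-y_0))$ locally in $C^1$. Consider the system
$$m=\bar m\big(x,\sqrt\lambda\,m_1/\sqrt{m_2}\big),\qquad m_0=m_2 .$$
At $y_0=\infty$ it has the nondegenerate solution $(w(0),0)$. So for large $y_0$ it has a solution $(m^*,x^*)$ within $O(y_0^C\Phi(-y_0))$ of that one.

Put $\varphi_*=m_0^*$ and $\Xi(m)=2m_0-m_2$. Then
$$\varphi_*=\Xi(m^*)=\Xi(w(x^*))+\mathbb E\big[\big((h^+)^2-2\cdot1_{h>0}\big)1_{y\le-y_0}\big].$$
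Since $\Xi(w'(0))=0$, the first term is $\frac12+O(x^{*2})$. The corresponding $\beta'$ tends to $\sqrt{\lambda/\pi}>0$. So on $\{y\le-y_0\}$ the conditional mean of $h$ tends to infinity with $y_0$, and the second term is eventually at least $\Phi(-y_0)$. Therefore
$$\tfrac12<\varphi_*<\tfrac12+\tfrac{\eta'}4\qquad\text{for large }y_0 .$$

**Fluctuations.** Let $\Delta=m-\bar m(x,\beta')$. Let $\Gamma$ be the covariance matrix of $(1_{\zeta>0},\zeta^+,(\zeta^+)^2)$ for standard normal $\zeta$, and put $|\Delta|_\Gamma^2=\Delta^T\Gamma^{-1}\Delta$. Since $\mathrm{Var}(2\cdot1_{\zeta>0}-(\zeta^+)^2)=5/4$, we have $|\Xi(\Delta)|\le\sqrt{5/4}\,|\Delta|_\Gamma$. Chernoff's bound along a finite net of directions gives, for $U\le\iota$,
$$\mathbb P(|\Delta|_\Gamma\ge U)\le Ce^{-(1/2-\iota)PU^2}.$$

On $\mathcal C$ and in the window,
$$m-m^*=\Delta+(x-x^*)w'(0)+\iota\,O(|x-x^*|+|m-m^*|).$$
The first coordinate of this equation shows that $|x-x^*|+|m-m^*|=O(|\varphi-\varphi_*|+|\Delta|_\Gamma)$. Applying $\Xi$ then yields
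$$(\varphi-\varphi_*)+\varphi(1-R^2)=\Xi(\Delta)+\iota\,O(|\varphi-\varphi_*|+|\Delta|_\Gamma).\tag{9}$$

**The diversity of Nash points.** Assume $\phi_{\rm May}<\varphi_*$. Take $\epsilon_1>0$ small and $P=\lfloor\phi_{\rm May}S/(\varphi_*+\epsilon_1)\rfloor$, so that $\varphi_M=\varphi_*+\epsilon_1+O(1/P)$.

First suppose $R\le1$ and $\varphi\ge\varphi_M$. Put $U=(\varphi-\varphi_*)+(1-R)\ge\epsilon_1$. By (6),
$$\varphi\Psi\le(1+\iota)(1-R)(\varphi-\varphi_M)\le(\tfrac14+\iota)U^2 .$$
By (9), $U\le(1+\iota)\sqrt{5/4}\,|\Delta|_\Gamma$. A given value of $U$, to precision $1/P$, thus has probability at most $Ce^{-(2/5-\iota)PU^2}$. Since $\frac25>\frac14$, these points contribute an exponentially small amount.

At all other points, $\Psi\le0$ by (5) and (6). So we may assume $|\Delta|_\Gamma\le\epsilon_2$, for any fixed $\epsilon_2\ll\epsilon_1$. Then (9) has two consequences:

- If $\varphi\le\varphi_*-\epsilon_1$, then $1-R\ge\epsilon_1/2$ and $t\ge1+\gamma+c$. By (6), $\Psi\le-c'$.
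- If $\varphi\ge\varphi_M-\epsilon_2$, then $R-1\ge\epsilon_1/2$, so $R+\gamma/R-t\ge(1-\gamma)\epsilon_1/2-C\epsilon_2>0$. By (5), $\Psi\le-c'$.

Hence w.h.p. all Nash points satisfy $\varphi_*-\epsilon_1\le\varphi\le\varphi_M-\epsilon_2$, and $\Psi\le0$ on the points that remain. The reference probability that some $h_i$ lies in $(0,P^{-L})$ is at most $P^{1-L}$. For large $L$ this beats the factor $P^C$. So w.h.p. they also satisfy $\min_{i\in I}u_i\ge P^{-L-1}$.

**Stability.** Let $\nu=\mu k/S\ge\nu_0/2$, so that $M_{II}=\mathrm{Id}+\nu ee^T+W/t$. At a Nash point, $M_{II}u=(\nu a-x/t)e$. For small $\eta$, the factor $\nu a-x/t$ is bounded above and below by positive constants. Thus
$$N^I=\sqrt k\,u/(\nu a-x/t)$$
is an equilibrium with the required bounds on its entries and norm.

It remains to check Lemma A.1 for $M_{II}$, conditioned on $y$ and on the equalities in (3). Assumption 1 holds because conditioning reduces covariance. Put $\Sigma=\mathrm{Id}-\lambda\varphi ee^T$ and $\tilde W=W-\mathbb E[W\mid y]$. The regression of $\tilde W$ on $\tilde Wu$ is
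$$\xi(\Sigma u)^T+\gamma u\xi^T,\qquad \xi=(\alpha^2+\gamma uu^T)^{-1}\tilde Wu .$$

Subtract this part from $\tilde W$. In $\mathbb E[\hat Xg\hat X]$, the only subtracted term larger than $O(\|g\|/S)$ comes from $\gamma u(\xi^Tg\xi)(\Sigma u)^T$. This gives assumption 2, with
$$\Pi=\mathrm{Id}-u(\Sigma u)^T/\alpha^2=\mathrm{Id}-uu^T+O(\lambda).$$
Substituting $\tilde Wu=-tu-b$ in the regression, and using $\|\mathbb E[W\mid y]\|\le2\sqrt\lambda$, gives the conditional mean
$$\mathrm{Id}-uu^T+\nu ee^T+E,\qquad \|E\|\le\iota,$$
where $E$ has bounded rank. Since $a\ge\frac12$, we have $\frac12(\mathrm{Id}-uu^T)+\nu ee^T\ge c(\nu_0)>0$. Assumption 3 follows.

So (1) fails with conditional probability at most $e^{-cS}$. By the last part of Lemma B.1, w.h.p. it fails at no Nash point. With $\epsilon_1=\epsilon/3$, we have shown that w.h.p. the pool $\mathcal P$ contains a good set.

### B.4 Proof of Proposition 1

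By Markov's inequality, w.h.p. at least half of the pools of size $P$ contain a good set. A good set lies in a fraction at most $(P/|V|)^{|I|}\le(\phi_{\rm May}/\varphi_*)^{\phi_{\rm May}S/2}$ of the pools. So there are at least $e^{c_1S}$ good sets, with $c_1>0$ independent of $\epsilon$.

For $\sigma\le\sigma_c$ we have $\phi_{\rm May}\ge\frac12$, so we can take $\nu_0=\mu/2$. The condition $\phi_{\rm May}<\varphi_*$ then reads
$$\sigma>\sigma_*:=\frac1{(1+\gamma)\sqrt{\varphi_*}},$$
and $\sigma_*<\sigma_c$. For $\sigma>\sigma_c$, take $\nu_0=\mu\phi_{\rm May}$. The condition is then automatic, since $\phi_{\rm May}<\frac12<\varphi_*$. ∎

## C Hitting a target

**Lemma C.1.** *There is $C=C(n,d,\rho)$ with the following property. Let $r\ge C$, let $(U_I)_{I\in\mathcal F}$ be orthonormal frames with $\|U_I^TU_J\|\le\rho$ for $I\neq J$, let $|\mathcal F|\ge e^{Cr^2}$, and let $|\Theta_I|\le r$. With probability at least $1-e^{-r^2/10}$, at least $e^{-Cr^2}|\mathcal F|$ indices satisfy $|ZU_I-\Theta_I|\le r/4$.*

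*Proof.* Let $E$ be the failure event, and suppose that $\mathbb P(E)>e^{-r^2/10}$. Define $g_I(\xi)=\mathbb P(E\mid ZU_I=\xi)$ on $\mathbb R^{nd}$, equipped with the standard Gaussian measure $\pi$. Let $g_{I,j}$ and $h_j$ be the Hermite components of degree $j$ of $g_I$ and $1_E$.

The function $g_{I,j}(ZU_I)$ is the projection of $h_j$ onto the $j$-th chaos generated by $ZU_I$. These subspaces are symmetric tensor powers, so their pairwise cosines are at most $\rho^j$. Hence
$$\sum_I\|g_{I,j}\|_2^2\le(1+|\mathcal F|\rho^j)\,\|h_j\|_2^2 .$$

Let $j_*$ be the largest integer with $\rho^{j_*}\ge1/|\mathcal F|$. The average over $I$ of
$$\sum_{j\le j_*}\rho^{-j}\|g_{I,j}\|_2^2+|\mathcal F|\sum_{j>j_*}\|g_{I,j}\|_2^2$$
is then at most $2$. Let $B_I$ be the ball of radius $r/4$ about $\Theta_I$. By the definition of $E$, the average of $\int_{B_I}g_I\,d\pi$ is at most $e^{-Cr^2}$. Choose $I$ for which these two quantities are at most $6$ and $3e^{-Cr^2}$, and put $g=\sum_{j\le j_*}g_{I,j}$. Then
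$$\|g-g_I\|_2^2\le6e^{-Cr^2},\qquad\int_{B_I}|g|\,d\pi\le6e^{-Cr^2/2}.\tag{10}$$

Below, the constants $C_1,C_2,C_3$ do not depend on $C$. By Cauchy–Schwarz and Mehler's formula, for complex $z$,
$$|g(z)|^2\le6(1-\rho^2)^{-nd/2}e^{\rho|z|^2/(1-\rho)}.$$
So $|g|\le e^{C_1r^2}$ for $|z|\le10r$. Also, $\int g_I\,d\pi=\mathbb P(E)$ and $0\le g_I\le1$. By (10) and the Gaussian tail bound, there is a real $\xi$ with $|\xi|\le r$ and $|g(\xi)|\ge e^{-r^2}$.

On the complex line through $\Theta_I$ and $\xi$, take the disc of radius $4r$ about $\Theta_I$, slit along its real segment in $B_I$. Seen from $\xi$, the slit has harmonic measure bounded below by an absolute constant. The two-constants theorem gives $\sup_{B_I}|g|\ge e^{-C_2r^2}$.

Cauchy's estimate bounds $|\nabla g|$ by $e^{C_1r^2}$ on $B_I$, where the density of $\pi$ is at least $ce^{-r^2}$. Therefore $\int_{B_I}|g|\,d\pi\ge e^{-C_3r^2}$. For large $C$ this contradicts (10). ∎

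*Proof of Proposition 2.* Let $d_j=4^{-j}\kappa\sqrt S$, and choose $J=O(\log S)$ with $d_J\le S^{-L}$. For $1\le j\le J$, put
$$r_j=\max(2^{-j}\kappa\sqrt S,\ \log S),\qquad v_j=d_j^2/r_j^2\le4^{-j}.$$
Put $v_0=1-\sum_{j\ge1}v_j\ge2/3$ and $r_0=d_0/\sqrt{v_0}$. Write $Z=\sum_j\sqrt{v_j}\,Z_j$ with independent copies $Z_j$, and reveal them in order.

Before step $j$, each surviving index has a residual target of norm at most $d_j$. Divide it by $\sqrt{v_j}$ and apply Lemma C.1 with $r=r_j$. A fraction $e^{-Cr_j^2}$ of the indices survives, with residual at most $d_{j+1}$.

Since $\sum_jr_j^2\le2\kappa^2S+O(\log^3S)$, the size hypothesis of the lemma holds at every step if $4C\kappa^2<c$. The total failure probability is at most $(J+1)e^{-(\log S)^2/10}$. ∎

## D Proofs of the results

### D.1 Theorem 1

Write $A_{TV}=\gamma A_{VT}^T+\sqrt{1-\gamma^2}\,Z$. Here $Z$ is standard Gaussian and independent of $A_{VV},A_{VT},A_{TT}$. Let $Y_I=[\,N^I/\sqrt S,\ GM_{IT}\,]$, padded with zero rows. Then
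$$[\,f^I,\ \sqrt S K^I\,]=[\,f^I_\circ,\ \sqrt SK^I_\circ\,]-\sigma\sqrt{1-\gamma^2}\;ZY_I,\tag{11}$$
where $Y_I$, $f^I_\circ$ and $K^I_\circ$ do not involve $Z$.

**Choice of constants.** Take $c_1$ from Proposition 1. Choose $\eta$ so that Hamming balls of radius $2\eta S$ contain at most $e^{c_1S/3}$ sets. Put $\rho=C_0/\sqrt{C_0^2+\delta(\eta)^2}$. Take $\kappa$ from Proposition 2 with $d=n+1$ and $c=c_1/2$.

Apply (2) with a second, sufficiently small value of $\eta$. It provides $\chi$ such that, w.h.p., $\chi_I\ge\chi$ implies
$$\frac{\sqrt n\,(1+\sigma^2|\mathrm{tr}\,G|/S)+|K|}{\sigma\sqrt{(1-\gamma^2)\chi_I}}\le\frac\kappa2.\tag{12}$$
Finally, decrease $\epsilon$ so that, by Lemma A.2, all good sets have $\chi_I\ge\chi$. This does not affect $c_1$ or $\kappa$.

**The targets.** Condition on $A_{VV}$. For a good $I$, both $\|G\|$ and $|N^I|^2/S$ are bounded. Chebyshev's inequality in $A_{VT}$ and $A_{TT}$ gives, with probability $1-o(1)$ uniformly in $I$,
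$$Y_I^TY_I=\mathrm{diag}\big(|N^I|^2/S,\chi_I,\dots,\chi_I\big)+o(1),\qquad |f^I_\circ|\le\log S,$$
$$K^I_\circ=(1-\gamma\sigma^2\,\mathrm{tr}\,G/S)\,\mathrm{Id}+o(1).\tag{13}$$
By Markov's inequality, w.h.p. at least half of the good sets satisfy all three estimates. From these, select greedily $e^{c_1S/2}$ sets at mutual Hamming distance at least $2\eta S$. Define
$$U_I=Y_I(Y_I^TY_I)^{-1/2},\qquad \Theta_I=\frac{[\,f^I_\circ-f,\ \sqrt S(K^I_\circ-K)\,]\,(Y_I^TY_I)^{-1/2}}{\sigma\sqrt{1-\gamma^2}}.$$
By (12) and (13), $|\Theta_I|\le\kappa\sqrt S$.

**Separation.** Let $I\neq I'$ be selected, and assume by symmetry that $J=I\setminus I'$ has at least $\eta S$ elements. A unit vector $v$ in the range of $U_I$ satisfies $M_{II}v\in\mathcal L_I$. Lemma A.3 therefore gives
$$\delta(\eta)\,|v_{I\setminus J}|\le C_0|v_J|,$$
so $|v_{I\setminus J}|\le\rho$. The range of $U_{I'}$ vanishes on $J$, so $\|U_I^TU_{I'}\|\le\rho$.

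The selection did not use $Z$. Proposition 2 yields $I$ with $|ZU_I-\Theta_I|\le S^{-L-1}$. Since $Y_I$ is bounded, (11) proves the theorem. ∎

The equilibrium obtained is good, with constants that do not depend on $f$ or $L$.

### D.2 The Corollary

Apply Theorem 1 with $f=\tau r$ and accuracy $\tau^2$. Substitute
$$N_T=\tau v,\qquad N_I=N^I+\tau(w-GM_{IT}v).$$
Let a prime denote $d/d(\tau t)$, let $\circ$ be the entrywise product, and put $J=\mathrm{diag}(N^I)M_{II}$. The equations become, exactly,
$$v'=v\circ(f^I/\tau-K^Iv-M_{TI}w),$$
$$w'=-\tau^{-1}Jw-(w-GM_{IT}v)\circ M_{II}w+GM_{IT}v'.$$

Below, the exponents $C$ do not depend on $L$. By (1), $\|(z+J)^{-1}\|\le S^C$ for $\mathrm{Re}\,z\ge0$, and also $\|J\|\le S^C$. By Plancherel's theorem, $Q=\int_0^\infty e^{-tJ^T}e^{-tJ}dt$ satisfies $S^{-C}\le Q\le S^C$. In the norm $|w|_*=(w^TQw)^{1/2}$, the linear term contracts at a rate $\varkappa\ge S^{-C}/\tau$. After a smooth cut-off outside $|v|\le2v_0$, $|w|_*\le1$, the remaining terms have $C^1$ norm $\ell\le S^C$.

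The invariant manifold theorem [24] holds in Hilbert space, with constants independent of the dimension. When $\varkappa/\ell$ is large, it provides an exponentially attracting invariant $C^1$ graph $w=w(v)$, of $C^1$ norm $O(\ell/\varkappa)=O(\tau S^C)$. For large $L$, this graph lies inside the cut-off region over $|v|\le v_0$, and all residents remain positive on it. Inserting it into the equation for $v$ proves the claim. ∎

### D.3 Theorem 2

Fix $I$ and $T$. Let $\Omega$ be the set of matrices $A$ for which $\|M\|\le C_0$, $\|G\|\le C$, and $K^I$ is within $\delta/2$ of a multiple of the identity. Lemma A.1 and Chebyshev's inequality, as in (13), give $\mathbb P(\Omega)\ge\frac12$ for large $S$. This is uniform in $I$ and $T$, and $C$ does not depend on $n$.

The matrix $A$ is a $\sqrt2$-Lipschitz image of a standard Gaussian vector. By Gaussian isoperimetry, it lies within Frobenius distance $3\sqrt S$ of $\Omega$, except with probability $e^{-2S}$. There are at most $3^S$ pairs $(I,T)$, so w.h.p. this holds for all of them.

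For each pair we thus have $M=M'+\Delta$, where $M'$ comes from $\Omega$ and $|\Delta|\le3\sigma$. Separating the $j$ largest singular values of $\Delta$ gives
$$\Delta=\Delta_1+\Delta_2,\qquad\|\Delta_1\|\le3\sigma/\sqrt j,\qquad \mathrm{rank}\,\Delta_2\le j.$$
For $j$ large in terms of $\sigma,C_0,C,\delta$ only, adding $\Delta_1$ moves the Schur complement $K^I$ by at most $\delta/2$. Adding $\Delta_2$ changes each of $M_{TT}$, $M_{TI}$, $G$ and $M_{IT}$ by rank at most $j$. It therefore changes $K^I$ by rank at most $j_0=4j$. ∎
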